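# A SHORT SEMILOCAL CONVERGENCE ANALYSIS FOR SECANT-TYPE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the semilocal convergence theorem of Argyros and Magreñán for secant-type methods in Banach spaces, under their Lipschitz and center-Lipschitz conditions. One scalar estimate yields their convergence criteria. One residual estimate yields both uniqueness assertions among the points where the operator is continuous, including a boundary case that the original proof leaves out. The theorem holds with the original majorizing sequence whenever the initial parameter satisfies $0\le\theta_0\le2$. For every other $\theta_0$ we show that the printed statement is false, and we prove it with one constant corrected.

## 1. Introduction

Let $\mathcal X$, $\mathcal Y$ be Banach spaces, let $D\subseteq\mathcal X$ be convex, and let $F:D\to\mathcal Y$ be Fréchet-differentiable on the interior $D^0$ of $D$. We consider the solution of the equation

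$$F(x)=0\tag{1.1}$$

by the secant-type method

$$x_{n+1}=x_n-A_n^{-1}F(x_n),\quad A_n=\delta F(x_n,y_n),\quad y_n=\theta_nx_n+(1-\theta_n)x_{n-1}\tag{1.2}$$

for $n=0,1,2,\dots$. The points $x_{-1},x_0$ and the real numbers $\theta_n$ are given, and $\delta F$ is a consistent approximation of $F'$ in the sense of Definition 3.1. The choices $\theta_n=0,1,2$ give the secant method, Newton's method and a Kurchatov-type method.

Semilocal results for such iterations rest on the majorant technique of Kantorovich [8, 9]. For consistent approximations of the derivative see [11], and for center-Lipschitz conditions in secant methods see [1–3]. Argyros and Magreñán [4, Theorem 3.2] treated the whole family (1.2) in one theorem, which is our subject. Their local theorem is independent of it and is not discussed here. Simplified proofs for Newton's method alone are given in [5, 6, 9].

The theorem has three ingredients: convergence of a scalar sequence, majorization of the iterates, and uniqueness. We keep the classical majorization step and simplify the other two.

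- In [4] the scalar sequence passes through four reformulations, an analysis of the roots of an auxiliary quadratic, and three lemmas. We use the ratios and the threshold introduced there, but we only show that the ratios stay below the threshold. This takes one estimate, and their monotonicity and limit are never needed.
- We compare an arbitrary solution with the iterate $x_n$, using the residual bound already obtained during majorization. This proves uniqueness in both balls of the theorem at once. The proof in [4] covers uniqueness only under a strict inequality, which can fail (Example 4.2). Even for Newton's method, the simplified proof in [6] uses a second induction for the smaller ball and a further argument for the larger one.

Bounding an error by a residual is a familiar source of a posteriori estimates; see [7, 10, 11] for estimates of this kind. The observation used here is that a common factor cancels from that bound in the boundary case.

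The statement in [4] needs a correction. Its proof uses $\|A_0^{-1}F'(x_0)-I\|\le l_0c$, which follows from the hypotheses if $0\le\theta_0\le2$, as for the three methods above. For each other $\theta_0$ the hypotheses can hold although (1.1) has no solution. We therefore replace $l_0c$ by a parameter $a$, so that one proof covers both the original statement for $0\le\theta_0\le2$ and its correction for all real $\theta_0$.

Section 2 treats the majorizing sequence and Section 3 proves the theorem. Section 4 contains the counterexample and an instance of the boundary case.

## 2. Majorizing sequences for the secant-type method

Fix $a,c,\nu,\lambda\ge0$, $\mu\ge1$ and $l_0,l>0$. Put $\alpha_{-1}=0$, $\alpha_0=c$, $\alpha_1=c+\nu$, and write

$$t_n=\alpha_n-c,\qquad s_n=\alpha_n-\alpha_{n-1}.$$

The remaining terms of $\{\alpha_n\}$ are defined by

$$s_{n+1}=\frac{l(s_n+\lambda s_{n-1})s_n}{d_n},\qquad d_n=1-a-l_0(\mu t_n+\lambda t_{n-1})\qquad(n\ge1).\tag{2.1}$$

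For $a=l_0c$ this is the sequence [4, (2.1)]. Our only hypothesis on it is

$$d_n>0\quad\text{for each }n=1,2,\dots.\tag{H}$$

Under (H) we have $s_n\ge0$, $d_n\le1$ and $t_n<1/l_0$. Hence $\{\alpha_n\}$ is nondecreasing and has a finite limit $\alpha^*$. Set

$$t^*=\alpha^*-c,\qquad d^*=\lim_{n\to\infty}d_n=1-a-l_0(\mu+\lambda)t^*\ge0.\tag{2.2}$$

If $\nu>0$, then $s_n>0$ and $t_n<t^*$ for all $n\ge1$. If $\nu=0$, then $t^*=0$ and $d^*=d_1>0$.

We next give a finite test for (H). Let

$$g_n=\frac{1-a}{l_0(\mu+\lambda)}-t_n,\qquad\text{so that}\qquad g_n=g_{n-1}-s_n,\quad d_n=l_0(\mu g_n+\lambda g_{n-1}).$$

**Lemma 2.1.** *Let $\delta\in(0,1)$ satisfy*

$$l\delta(1-\delta+\lambda)\le l_0(1-\delta)^2\bigl(\mu(1-\delta)+\lambda\bigr).\tag{2.3}$$

*Suppose that, for some $N\ge1$, the numbers $s_1,\dots,s_{N+1}$ are defined and positive, and that*

$$0<s_n\le\delta g_{n-1}\tag{2.4}$$

*for $n=N$ and $n=N+1$. Then* (H) *holds.*

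*Proof.* Assume (2.4) for the indices $n-1$ and $n$, and put $g=g_{n-1}>0$. Since $g_{n-2}=g+s_{n-1}$ and $g_n=g-s_n$, we have

$$s_{n-1}\le\frac{\delta g}{1-\delta},\qquad s_n\le\delta g,\qquad g_n\ge(1-\delta)g.$$

Thus $d_n>0$, and (2.3) gives

$$0<\frac{s_{n+1}}{g_n}=\frac{l(s_n+\lambda s_{n-1})s_n}{l_0(\mu g_n+\lambda g)g_n}\le\frac{l\delta^2(1-\delta+\lambda)}{l_0(1-\delta)^2(\mu(1-\delta)+\lambda)}\le\delta.$$

By induction, (2.4) holds for all $n\ge N$. So $g_0,g_1,\dots$ is decreasing and eventually positive. All its terms are therefore positive, and (H) follows. $\square$

**Remark 2.2.** Let $a=l_0c$. The hypothesis $(I^N)$ of [4, Remark 2.6] asks for either (H), numbered (2.31) there, or a finite criterion $(C_*^N)$.

The ratios $\delta_n$ of [4] equal $s_n/g_{n-1}$, and the threshold $\delta$ of [4] is the least number in $(0,1)$ giving equality in (2.3). The finite criterion requires $0<\delta_{N+1}\le\delta_N\le\delta$ and, if $N>1$, also $s_1,\dots,s_{N+1}>0$. If $N=1$ this positivity is automatic: $\delta_1>0$ forces $\nu,g_0>0$, and $s_2=\delta_2(1-\delta_1)g_0$. By Lemma 2.1, $(I^N)$ is therefore equivalent to (H).

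For $\nu>0$ no weaker scalar hypothesis is possible. Indeed, the estimates (3.2) below require every $s_n$ to be defined and nonnegative, and by (2.1) this forces (H).

## 3. Semilocal convergence of the secant-type method

We write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls, and $D_c$ for the set of points of $D$ at which $F$ is continuous. For $a=l_0c$ the following class is that of [4, Definition 3.1].

**Definition 3.1.** Let the constants of Section 2 satisfy (H). The class $\mathcal K$ consists of the triplets $(F,x_{-1},x_0)$ with the following properties.

$(\mathcal D_1)$ $D\subseteq\mathcal X$ is convex, and $F:D\to\mathcal Y$ is Fréchet-differentiable on $D^0$.

$(\mathcal D_2)$ $x_{-1},x_0,y_0\in D^0$ and $\|x_0-x_{-1}\|\le c$.

$(\mathcal D_3)$ The parameters in (1.2) satisfy $|1-\theta_n|\le\lambda$ and $1+|\theta_n|\le\mu$ for all $n\ge0$.

$(\mathcal D_4)$ For the map $\delta F:D^0\times D^0\to\mathcal L(\mathcal X,\mathcal Y)$, the operator $A=\delta F(x_0,y_0)$ has a bounded inverse, $\|A^{-1}F(x_0)\|\le\nu$, and for all $x,y,z\in D^0$,

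$$\|A^{-1}(\delta F(x,y)-F'(z))\|\le l(\|x-z\|+\|y-z\|),$$

$$\|A^{-1}(\delta F(x,y)-F'(x_0))\|\le l_0(\|x-x_0\|+\|y-x_0\|).$$

$(\mathcal D_5)$ $\overline U(x_0,\alpha_0^*)\subseteq D_c$, where $\alpha_0^*=(\mu+\lambda-1)t^*$.

Condition $(\mathcal D_3)$ gives $\mu+\lambda\ge2$, so $\alpha_0^*\ge t^*$. The last inequality of $(\mathcal D_4)$, applied at $(x_0,y_0)$, gives

$$a_0:=\|A^{-1}(F'(x_0)-A)\|\le l_0|1-\theta_0|c.\tag{3.1}$$

**Theorem 3.2.** *Let $(F,x_{-1},x_0)\in\mathcal K$ and $a\ge a_0$. By* (3.1)*, this inequality is automatic for $a=l_0c$ if $0\le\theta_0\le2$, and for $a=l_0|1-\theta_0|c$ whatever the value of $\theta_0$.*

*Then the iterates* (1.2) *are well defined, lie in $\overline U(x_0,\alpha^*-c)\subseteq\overline U(x_0,\alpha_0^*)$ for $n\ge0$, and converge to a point $x^*$, which is the only solution of* (1.1) *in $\overline U(x_0,\alpha^*-c)$. For each $n\ge0$,*

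$$\|x_n-x_{n-1}\|\le\alpha_n-\alpha_{n-1},\qquad\|x^*-x_n\|\le\alpha^*-\alpha_n.\tag{3.2}$$

*Moreover, $x^*$ is the only solution in $\overline U(x_0,R)\cap D_c$ whenever*

$$R\ge\alpha^*-c\quad\text{and}\quad l_0(\alpha^*-c+R)+a_0<1.\tag{3.3}$$

*Proof.* Replacing $F$ and $\delta F$ by $A^{-1}F$ and $A^{-1}\delta F$, we may assume $A=I$. By $(\mathcal D_4)$ we have $\delta F(x,x)=F'(x)$, the derivative $F'$ is Lipschitz, and

$$\|\delta F(x,y)-I\|\le a_0+l_0(\|x-x_0\|+\|y-x_0\|).\tag{3.4}$$

Let $x,y\in D^0$ and $z\in D_c$. For $0\le\tau<1$ the point $w=x+\tau(z-x)$ lies in $D^0$, and

$$\|F'(w)-\delta F(x,y)\|\le l(2\tau\|z-x\|+\|x-y\|),$$

$$\|F'(w)-I\|\le a_0+2l_0\bigl((1-\tau)\|x-x_0\|+\tau\|z-x_0\|\bigr).$$

Integrating in $\tau$ and using the continuity of $F$ at $z$, we obtain

$$\|F(z)-F(x)-\delta F(x,y)(z-x)\|\le l(\|z-x\|+\|x-y\|)\|z-x\|,\tag{3.5}$$

$$\|F(z)-F(x)\|\ge\bigl(1-a_0-l_0(\|x-x_0\|+\|z-x_0\|)\bigr)\|z-x\|.\tag{3.6}$$

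*Existence.* Suppose that $x_1,\dots,x_n$ are defined and that $\|x_k-x_{k-1}\|\le s_k$ for $0\le k\le n$. This is true for $n=1$. Then

$$\|x_n-x_0\|\le t_n,\qquad\|y_n-x_0\|\le(\mu-1)t_n+\lambda t_{n-1}.$$

So $x_n$ and $y_n$ lie in the open ball $U(x_0,\alpha_0^*)$ if $\nu>0$, and equal $x_0$ if $\nu=0$. In either case they belong to $D^0$. By (3.4), $\|A_n-I\|\le1-d_n<1$, and the Neumann series shows that $A_n$ is invertible with $\|A_n^{-1}\|\le1/d_n$.

Since $F(x_{n-1})+A_{n-1}(x_n-x_{n-1})=0$ and $\|x_{n-1}-y_{n-1}\|\le\lambda s_{n-1}$, estimate (3.5) yields

$$\|F(x_n)\|\le l(s_n+\lambda s_{n-1})s_n=d_ns_{n+1}.\tag{3.7}$$

Hence $\|x_{n+1}-x_n\|\le s_{n+1}$, which closes the induction. Summing these bounds shows that $\{x_n\}$ converges to some $x^*\in\overline U(x_0,t^*)\subseteq D_c$ and that (3.2) holds. By (3.7), $F(x^*)=0$.

*Uniqueness.* Let $z\in D_c$ be a solution, and put $m=1-a_0-l_0(t^*+\|z-x_0\|)$. Since $\|x_n-x_0\|\le t^*-s_{n+1}$, estimates (3.6) and (3.7) give

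$$(m+l_0s_{n+1})\,\|z-x_n\|\le d_ns_{n+1}\qquad(n\ge1).\tag{3.8}$$

If $m>0$, then $\|z-x_n\|\le s_{n+1}/m\to0$, so $z=x^*$. This covers every $z\in\overline U(x_0,R)$ under (3.3).

If $z\in\overline U(x_0,t^*)$, then $m\ge1-a-2l_0t^*\ge d^*\ge0$ by (2.2), so only the case $m=d^*=0$ remains. In that case $\nu>0$, and we may cancel $s_{n+1}>0$ in (3.8). This gives $\|z-x_n\|\le d_n/l_0\to0$, and again $z=x^*$. $\square$

**Remark 3.3.** (a) Suppose that $F$ is continuous on $D$, as it is under the opening assumptions of [4], and that $\overline U(x_0,R)\subseteq D$. Then the last assertion is uniqueness in all of $\overline U(x_0,R)$. Without continuity the restriction to $D_c$ is necessary: the value of $F$ at a boundary point of $D$ outside $\overline U(x_0,\alpha_0^*)$ can be changed to $0$ without affecting any hypothesis.

(b) The classical uniqueness proof for Newton's method [6, Corollary 10] shows by induction that $\|z-x_n\|\le e_n:=t^*-t_n$. It needs $le_n^2/d_n\le e_{n+1}$, which can fail when $l_0<l$. For example, take $a=c=\lambda=0$, $\mu=2$, $l_0=1/2$, $l=4/3$ and $\nu=1/3$. Then $e_n=d_n=(2/3)^n$ and $le_n^2/d_n=2e_{n+1}$. Estimate (3.8) requires no relation between $l_0$ and $l$.

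## 4. Numerical examples

The first example shows that $[0,2]$ is exactly the range of $\theta_0$ for which the original choice $a=l_0c$ is always valid.

**Example 4.1.** Fix $\theta\notin[0,2]$, and let $\theta_n=\theta$, $\lambda=|1-\theta|>1$ and $\mu=1+|\theta|$. On $D=\mathcal X=\mathcal Y=\mathbb R$ take

$$F(x)=x^2+\nu\quad(\nu>0),\qquad\delta F(x,y)=x+y,\qquad x_0=0,\qquad x_{-1}=\frac1{1-\theta}.$$

Then $y_0=1$ and $A=1$, and $(\mathcal D_1)$–$(\mathcal D_4)$ hold with $l=l_0=1$ and $c=1/\lambda<1$. Condition $(\mathcal D_5)$ is no restriction, since $D_c=\mathbb R$. With $a=l_0c$ we get

$$g_0=\frac{1-c}{\mu+\lambda}>0,\qquad g_1=g_0-\nu,\qquad s_1=\nu,\qquad s_2=\frac{(1+\nu)\nu}{1-c-\mu\nu}.$$

Choose $\delta>0$ small enough for (2.3). For all sufficiently small $\nu$, Lemma 2.1 applies with $N=1$, so (H) holds. One instance is $\theta=-1$, $\delta=1/3$, $\nu=0.01$, for which $g_0=0.125$, $g_1=0.115$ and $s_2<0.022$.

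Thus every hypothesis of [4, Theorem 3.2] is satisfied, but $F$ has no zero. Here $a_0=1>l_0c$.

The second example shows that the case $m=0$ of the proof occurs.

**Example 4.2.** Apply Newton's method on $\mathbb R$ to $F(x)=-\frac12(1-x)^2$, with $x_{-1}=x_0=0$ and $\delta F(x,y)=1-\frac12(x+y)$. Then $a=c=\lambda=0$, $\mu=2$ and $\nu=l=l_0=\frac12$. We find

$$x_n=t_n=1-2^{-n},\qquad d_n=2^{-n},\qquad x^*=t^*=1.$$

No $R$ satisfies (3.3), so the uniqueness argument of [4] does not apply. The solution lies on the boundary of $\overline U(x_0,t^*)$, where $m=d^*=0$, and (3.8) reads $|z-x_n|\le2^{1-n}$.
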